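# Travelling salesman bounds for the smallest eigenvalue of the NTK of convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For fully connected ReLU networks, separated data and polynomial width give a neural tangent kernel (NTK) whose smallest eigenvalue is at least inverse polynomial. We determine what remains of this guarantee for convolutional networks with $3\times3$ filters on $P\times P$ images. At polynomial width, the worst case over $n$ separated images is governed by the worst-case length of a travelling salesman path through $\lfloor\log_2 n\rfloor$ pixels. The critical depth for invertibility is $(1+o(1))P\sqrt{\log_2 n}$. Below it there are black-and-white images on which the NTK is exactly singular with high probability, although at exponential width any depth above $P/2$ suffices. We also find the exponential rate of the smallest eigenvalue in both width regimes. For four images and a dense readout, the two rates differ by a factor of eight.

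## 1 Introduction

The NTK is the Gram matrix of the parameter gradients of a network on its training inputs (Jacot et al., 2018). Its smallest eigenvalue at initialization decides whether small changes of the parameters can move the outputs in every direction. It also sets the rate in the standard convergence proofs for gradient descent.

Karhadkar, Murray and Montúfar (2024) studied this eigenvalue without distributional assumptions. For $\delta$-separated points on a sphere, they obtain an inverse polynomial lower bound for fully connected ReLU networks of fixed depth and polynomial width. Their argument passes through the infinite-width kernel, and they ask for a comparable analysis of convolutional networks. One obstruction to invertibility is evident there: some neuron must see the whole image.

We show that at polynomial width there is a second obstruction, which the infinite-width kernel does not detect. Several distant pixels can interact only if a single path through the network passes close to all of them. We prove matching bounds that quantify this effect.

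Let $\Omega=[P]^2$. An *image* is a map $x:\Omega\to\mathbb R^d$ with $\|x(p)\|\le1$ for all $p$. The network has $L$ convolutional layers with $m$ channels, stride one and zero padding. Put $h_0=x$, let $h_t(p)=0$ for $p\notin\Omega$, and for $t\in[L]$ and $p\in\Omega$ define

$$
y_t(p)=\tfrac13\big(h_{t-1}(p+e)\big)_{e\in\{-1,0,1\}^2},\qquad a_t(p)=W_ty_t(p)+b_t,\qquad h_t(p)=\sqrt{2/m}\,\sigma(a_t(p)).
$$

Here $\sigma$ is the ReLU and $W_t$ consists of nine blocks $W_{t,e}$. The output is

$$
f(x)=\nu\sum_{p\in\Omega}\langle v_p,h_L(p)\rangle .
$$

For the *dense readout*, the $v_p$ are separate parameters and $\nu=1/P$. For the *pooled readout* (global average pooling), they are one shared parameter $v$ and $\nu=1/P^2$. All entries of the parameter vector $\theta$ are independent standard Gaussians. The NTK of $x_1,\dots,x_n$ is $K_{il}=\langle\nabla_\theta f(x_i),\nabla_\theta f(x_l)\rangle$.

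The data are fixed before $\theta$ is drawn. They are *$\delta$-separated* if any two images differ by at least $\delta$ in some pixel. A *sign image* takes only the values $\pm\bar x$ for a fixed unit vector $\bar x$, so distinct sign images are $1$-separated.

**Main contributions.**

- Theorem 1 locates the critical depth for invertibility at polynomial width. It is asymptotic to $P\sqrt{\log_2n}$ for both readouts.
- Theorem 2 shows that the worst-case smallest eigenvalue is $\exp(-(1+o(1))\,3T^2/4L)$ over a wide range of depths. Here $T\asymp P\sqrt{\log n}$ is the worst-case Euclidean length of a travelling salesman path through $\lfloor\log_2n\rfloor$ pixels. For the pooled readout, the lower bound uses two extra pixels.
- Theorem 9 shows that once the width exceeds $\exp(CP^2/L)$ times a polynomial, any depth above $P/2$ in its range gives invertibility. The exponent becomes $3P^2/16L$, independently of $n$.

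Section 2 reviews earlier work. Section 3 treats polynomial width and Section 4 exponential width. Full proofs are in the appendices.

**Notations.** The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $P\ge2$, $4\le n\le2^P$, $L\le P^2$ and $\delta,\epsilon\in(0,1]$. We write

$$
k=\lfloor\log_2n\rfloor,\qquad \Lambda=\log(mnP/\epsilon).
$$

We set $k'=k$ for the dense readout and $k'=k+2$ for the pooled readout. The *gates* are the diagonal matrices $\Sigma_t(p)=\operatorname{diag}(\mathbf 1\{a_t(p)>0\})$. Almost surely no preactivation on the data vanishes, so the gates are locally constant in $\theta$.

*The walk* is the random walk on $\mathbb Z^2$ with steps uniform in $\{-1,0,1\}^2$. Its transition matrix, when it is killed on leaving $\Omega$, is $Q$.

## 2 Related work

**Prior work on the smallest eigenvalue.** Nguyen et al. (2021) treat deep fully connected networks on random data, and Karhadkar et al. (2024) treat arbitrary separated data. For one hidden layer, Song (2026) obtains the sharp worst-case order $\delta/\sqrt{\log n}$ for the hidden-weight part of the infinite-width kernel. Becchetti et al. (2026) show that $O(n/\delta)$ random neurons give features of full rank. In these works every first-layer neuron sees the entire input.

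**Prior work on convolutional kernels.** Arora et al. (2019) compute the infinite-width convolutional NTK for both readouts. Nguyen and Hein (2018) prove linear independence of convolutional features when different images have no patch in common. This assumption excludes the data that matter here.

The closest spectral results concern infinite-width integral operators. Geifman et al. (2022) bound their eigenvalues using counts of paths from pixels to the output. Xiao (2022) measures an interaction between pixels by a tree that joins them in the architecture. Luo et al. (2016) observed that the influence of a pixel spreads diffusively with depth, which is the starting point of our construction. We know of no earlier matching bounds for finite-width convolutional networks on arbitrary separated data.

**Borrowed techniques.** We use path expansions in the manner of Hanin and Nica (2020), and Gaussian conditioning as in Bolthausen (2014). Lemma 6 is a metric version of the partial identification idea of Wigderson and Yehudayoff (2016). Lemma 13(iii) combines the gate-isolation argument of Allen-Zhu et al. (2019) and Oymak and Soltanolkotabi (2020) with the small-ball method of Koltchinskii and Mendelson (2015). Lemma 12 uses the strip method of Few (1955).

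## 3 Networks of polynomial width

For nonempty $S\subset\Omega$, let $T(S)$ be the minimum of $\sum_r\|q_r-q_{r-1}\|$ over all orderings $q_0,q_1,\dots$ of $S$. Define $T^\infty(S)$ in the same way with the sup norm, and put

$$
T_k=\max_{|S|\le k}T(S),\qquad T_k^\infty=\max_{|S|\le k}T^\infty(S).
$$

By Lemma 12, $T_k^\infty$ and $T_{k'}^\infty$ both equal $P\sqrt k+O(P)$, and $T_k\asymp T_{k'}\asymp P\sqrt k$. Our lower bounds assume

$$
m\ge\big(nP/(\delta\epsilon)\big)^{C_0}\tag{1}
$$

for a sufficiently large absolute constant $C_0$.

**Theorem 1.**

(a) *Suppose that $L>T^\infty_{k'}$ and that (1) holds. For any $n$ images that are $\delta$-separated, $K$ is positive definite with probability at least $1-\epsilon$.*

(b) *Suppose that $L\le T_k^\infty-8k\sqrt{L\Lambda}$. There are $n$ distinct sign images for which $K$ is singular with probability at least $1-\epsilon$.*

**Theorem 2.** *Suppose that*

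$$
\zeta:=\frac{P\sqrt k}{L}+\frac{\sqrt{kL\Lambda}}{P}\le c .
$$

(a) *If (1) holds, then for any $n$ images that are $\delta$-separated, with probability at least $1-\epsilon$,*

$$
\lambda_{\min}(K)\ge\exp\Big(-(1+C\zeta)\frac{3T_{k'}^2}{4L}\Big).
$$

(b) *There are $n$ distinct sign images for which, with probability at least $1-\epsilon$,*

$$
\lambda_{\min}(K)\le\exp\Big(-(1-C\zeta)\frac{3T_k^2}{4L}\Big).
$$

Both theorems are proved in Appendix B. The example is the same in each. For $A\subseteq S$, let $x_A$ equal $-\bar x$ on $A$ and $\bar x$ elsewhere. We call $\{x_A:A\subseteq S\}$ the *cube on $S$*, and we complete it with arbitrary sign images to a set of size $n$.

After normalization, the cube is a $2/P$-separated subset of a sphere in the sense of Karhadkar et al. It therefore causes no difficulty for a fully connected network. For the convolutional network in Theorem 1(b), the identity $\sum_A(-1)^{|A|}f(x_A)=0$ holds on a whole neighborhood of the initialization.

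The two thresholds in Theorem 1 agree to leading order for the dense readout whenever $k^{3/2}\Lambda=o(P)$. For fixed $n$ and $\epsilon$, this allows widths as large as $\exp(o(P))$. Substituting Lemma 12 into the two theorems gives the following.

**Corollary 3.** *Let $P,n\to\infty$, with $m$ bounded by a polynomial in $P$ and satisfying (1). For both readouts, the critical depth for invertibility on $\delta$-separated data is $(1+o(1))P\sqrt{\log_2n}$. If $P\sqrt{\log n}\ll L\ll P^2/(\log n\log P)$, the worst-case smallest eigenvalue is $n^{-\Theta(P^2/L)}$.*

### 3.1 Proof outline for Theorems 1 and 2

Steps 1 and 2 give the upper bounds, and Steps 3 to 5 give the lower bounds.

**1) A pixel changes only nearby gates.** A pixel affects features up to distance $L$. Beyond the diffusive scale, however, the effect is too small to change the sign of any preactivation.

**Lemma 4.** *Let $|S|\le k$ and $\rho=4\sqrt{L\Lambda}$. With probability at least $1-\epsilon/2$ the following holds. Any two images of the cube on $S$ that differ only at a pixel $s$ have the same gates $\Sigma_t(p)$, for all $t$ and all $p$ with $\|p-s\|>\rho$.*

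**2) Expand the network over paths.** A *path* is a sequence $\gamma=(\gamma_L,\dots,\gamma_r)$ in $\Omega$, where $0\le r\le L$, with steps in $\{-1,0,1\}^2$. It has $|\gamma|=L-r$ steps. Put $h_r^\gamma=x(\gamma_0)$ if $r=0$, and $h_r^\gamma=\sqrt{2/m}\,\Sigma_r(\gamma_r)b_r$ otherwise. For $t>r$ put

$$
h_t^\gamma=\tfrac13\sqrt{2/m}\;\Sigma_t(\gamma_t)\,W_{t,\gamma_{t-1}-\gamma_t}\,h_{t-1}^\gamma .
$$

For a set $\Gamma$ of paths, let $f^\Gamma(x)=\nu\sum_{\gamma\in\Gamma}\langle v_{\gamma_L},h_L^\gamma\rangle$. Taking all paths recovers $f$.

**Lemma 5.** *For every width, every image $x$ and every deterministic set $\Gamma$,*

$$
\mathbb E\|\nabla_\theta f^\Gamma(x)\|^2\le(L+1)\max_p\sum_{\gamma\in\Gamma:\ \gamma_L=p}9^{-|\gamma|}.
$$

By Lemma 4, a path that stays far from one pixel of $S$ cancels in the alternating sum over the cube. Lemma 5 bounds the remaining terms by the probability that the walk comes close to every pixel of $S$.

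**3) Reduce arbitrary data to $k$ pixels.**

**Lemma 6.** *Let the data be $\delta$-separated, let $z\in\mathbb R^n\setminus\{0\}$ and let $\Theta\ge1$. There are an index $i$ and a nonempty set $S\subset\Omega$ with $|S|\le k$ such that $|z_i|\ge\Theta^{-k}\|z\|_\infty$ and every $l\ne i$ satisfies*

$$
|z_l|\le|z_i|/\Theta\qquad\text{or}\qquad\max_{s\in S}\|x_l(s)-x_i(s)\|\ge\delta/n .
$$

**4) Carry a test vector through one layer without additive error.** The eigenvalue can be far smaller than the fluctuations of the entries of $K$, so entrywise concentration is of no use. We use an exact identity instead.

A *site* is a pair $\iota=(l,p)\in[n]\times\Omega$, and there are $N=nP^2$ sites. We write $y_t(\iota)$, $h_t(\iota)$ and $\Sigma_t(\iota)$ for the values on image $x_l$ at position $p$. Let $g_t(l,p)=\partial f(x_l)/\partial a_t(p)$, extended by zero outside $\Omega$. Backpropagation gives

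$$
g_t(\iota)=\sqrt{2/m}\;\Sigma_t(\iota)M_tG_t(\iota),\qquad\nabla_{b_t}f(x_l)=\sum_pg_t(l,p),\tag{2}
$$

where $M_t$ and $G_t$ are as follows.

- For $t<L$, $M_t=[W_{t+1,e}^T]_e$ and $G_t(l,p)=\frac13(g_{t+1}(l,p-e))_e$.
- For the dense readout, $M_L=[v_p]_p$ and $G_L(l,p)=\nu\mathbf 1_p\in\mathbb R^\Omega$.
- For the pooled readout, $M_L=v$ and $G_L(l,p)=\nu\in\mathbb R$.

Appendix B.5 realizes the network together with $\sigma$-fields $\mathcal G_L\subset\dots\subset\mathcal G_0$. All features and gates on the data are $\mathcal G_L$-measurable, and $G_t$ is $\mathcal G_t$-measurable.

**Lemma 7.** *Let $\eta\in(0,1]$, $m\ge(NL/\eta)^C$ and $\beta=c\sqrt{\eta/(NL)}$. There is an event $\mathcal R\in\mathcal G_L$ of probability at least $1-m^{-N}$ with the following property. Fix a layer $t$, a site $\iota_0$, a $\mathcal G_t$-measurable unit vector $U$, and one of the two modes below. Then there is a $\mathcal G_{t-1}$-measurable unit vector $u\in\mathbb R^m$ such that on $\mathcal R$, outside an event of probability at most $m^{-N}$,*

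$$
\langle u,g_t(\iota)\rangle=\mu(\iota)\,\langle U,G_t(\iota)\rangle\qquad\text{for all sites }\iota .
$$

*The multipliers satisfy $|\mu(\iota)|\le1+1/L$ and, according to the mode:*

- *(pass) $\mu(\iota_0)\ge1-\frac1{2L}$;*
- *(cut) $\mu(\iota_0)\ge\beta$, and $\mu(\iota)=0$ whenever $\|y_t(\iota)-y_t(\iota_0)\|\ge\eta$.*

**5) Follow a tour.** A *schedule* for $S$ is an ordering $q_0,\dots,q_J$ of $S$, together with positive integers $\Delta_1,\dots,\Delta_J$ of sum at most $L-1$. Let $\omega(S)$ be the maximum of $\prod_rQ^{\Delta_r}(q_{r-1},q_r)$ over schedules, or zero if there is no schedule. Cutting at the scheduled visits and passing in between yields the following bound.

**Lemma 8.** *If (1) holds and the data are $\delta$-separated, then with probability at least $1-\epsilon$,*

$$
\lambda_{\min}(K)\ge\Big(\frac{\delta}{nP}\Big)^{Ck^2}\min_{1\le|S|\le k'}\omega(S).
$$

## 4 From polynomial to exponential width

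With enough channels, some gate at the center of the last layer reacts to any given pixel. A tour is then unnecessary, and the relevant length is the distance from the center to a corner.

**Theorem 9.** *Let $P/2<L\le cP^2/\log P$. For either readout, each of the following holds with probability at least $1-\epsilon$.*

(a) *If the data are $\delta$-separated and $m\ge(nP/(\delta\epsilon))^C\exp(CP^2/L)$, then*

$$
\lambda_{\min}(K)\ge\Big(\frac\delta{nP}\Big)^C\exp\Big(-\Big(1+\frac{CP}L\Big)\frac{3P^2}{16L}\Big).
$$

(b) *If the data contain the cube on two opposite corners, then for any width,*

$$
\lambda_{\min}(K)\le(P/\epsilon)^C\exp\Big(-\frac{3P^2}{16L}\Big).
$$

The lower limit on the depth is sharp up to one layer. If $2L<P-1$, no position sees both corners, so the cube in (b) makes $K$ singular at every width. Part (b) also shows that an inverse polynomial bound, as in the fully connected case, requires $L\gtrsim P^2/\log P$ however wide the network is.

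Now take $n=4$ and the dense readout, fix $\delta$ and $\epsilon$, and let $P\ll L\ll P^2/\log P$. Since $T_2=\sqrt2(P-1)$, the exponent in Theorem 2 is asymptotic to $3P^2/2L$. This is eight times the exponent in Theorem 9. The first value persists while $\log m=o(P^2/L)$, and the second holds once $\log m\ge CP^2/L$. The change therefore occurs at $\log m\asymp P^2/L$.

### 4.1 Proof outline for Theorem 9

For the lower bound, we make a single cut at the center of the last layer. The inputs to that layer are separated by about $\exp(-3P^2/16L)$, and $\beta^2$ in Lemma 7 is linear in the separation. For the upper bound, every position is far from one of the two corners, and we bound the effect of that corner on the gradient. Appendix C gives the details.

## 5 Conclusion

**Summary and implications.** Separation of the data does not give convolutional networks the guarantees known for fully connected ones, even when the receptive field covers the image. At polynomial width, both the critical depth and the smallest eigenvalue are determined by a travelling salesman problem. Much wider networks have a different threshold and a different exponent.

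**Limitations.** The results are asymptotic in the image size, and we have not optimized the polynomial in (1). They concern initialization, and networks without striding or local pooling. For the pooled readout, the leading constants in Theorems 1 and 2 match only as $n\to\infty$.

**Future work.** The exponent in the intermediate range $\log m\asymp P^2/L$ remains open. It would also be useful to know how quickly training removes the degeneracy of Theorem 1(b).

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
- L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
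- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- L. Few. The shortest path and the shortest road through $n$ points. Mathematika, 1955.
- A. Geifman, M. Galun, D. Jacobs, R. Basri. On the spectral bias of convolutional neural tangent and Gaussian process kernels. arXiv:2203.09255, 2022.
- B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.
- V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.
- W. Luo, Y. Li, R. Urtasun, R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. NeurIPS, 2016.
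- Q. Nguyen, M. Hein. Optimization landscape and expressivity of deep CNNs. ICML, 2018.
- Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE JSAIT, 2020.
- Z. Song. Preprint on worst-case eigenvalue bounds for ReLU NTK Gram matrices, 2026. Cited as described by Becchetti et al. (2026).
- A. Wigderson, A. Yehudayoff. Population recovery and partial identification. Machine Learning, 2016.
- L. Xiao. Eigenspace restructuring: a principle of space and frequency in neural networks. COLT, 2022.

## A Background material

### A.1 Gaussian identities and concentration

Let $(w,b)$ be standard Gaussian, and put $a=\langle w,y\rangle+b$ and $a'=\langle w,y'\rangle+b$. If $(a,\xi,\xi')$ is a centered Gaussian vector, negating it shows that

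$$
2\,\mathbb E[\mathbf 1\{a>0\}\xi\xi']=\mathbb E[\xi\xi'].\tag{3}
$$

We have $(\sigma(a)-\sigma(a'))^2+(\sigma(-a)-\sigma(-a'))^2\le(a-a')^2$, so the same symmetry gives

$$
2\,\mathbb E(\sigma(a)-\sigma(a'))^2\le\|y-y'\|^2.\tag{4}
$$

Since the density of $b$ is less than $1/2$,

$$
\mathbb P(aa'<0\mid w)\le\tfrac12|\langle w,y-y'\rangle|.\tag{5}
$$

**Lemma 10.** *Let $Z_1,\dots,Z_m$ be independent random vectors in $\mathbb R^R$, with $m\ge2$, and let $X(\alpha)=\#\{j:|\langle\alpha,Z_j\rangle|\ge1\}$. With probability at least $1-m^{-R}$,*

$$
\sup_\alpha|X(\alpha)-\mathbb EX(\alpha)|\le C\sqrt{mR\log m}.
$$

*Proof.* Given the sample, the vector of indicators is determined by the membership of $\alpha$ in $2m$ halfspaces. It therefore takes at most $(2m+1)^R$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum by $C\sqrt{mR\log m}$. Changing one $Z_j$ changes the supremum by at most $1$, so the bounded differences inequality gives the claim. ∎

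### A.2 Estimates for the walk

A comparison of power series gives $(1+2\cosh s)/3\le\exp(s^2/3)$. Let $X_t$ be the steps of the walk, and let $w_t$ be deterministic vectors of norm at most $1$. The Chernoff bound then gives, for $r\ge0$,

$$
\mathbb P\Big(\sum_{t\le L}\langle w_t,X_t\rangle\ge r\Big)\le\exp\Big(-\frac{3r^2}{4L}\Big).\tag{6}
$$

In particular, $Q^t(p,q)\le\exp(-3\|p-q\|^2/4L)$ for $t\le L$.

**Lemma 11.** (i) *If $t\le P^2$, then $Q^t(p,p)\gtrsim P^{-6}$.*

(ii) *Let $r=\|p-q\|$. If $t\ge1$ and $Cr\le t\le P^2/(C\log P)$, then*

$$
Q^t(p,q)\ge P^{-C}\exp\Big(-\frac{3r^2}{4t}\Big(1+\frac{Cr}t\Big)\Big).
$$

*Proof.* We have $Q=Q_1\otimes Q_1$, where $Q_1$ is the killed kernel on $[P]$. It suffices to bound $Q_1$.

(i) The top eigenvalue of $Q_1$ is $(1+2\cos\frac\pi{P+1})/3\ge\exp(-C/P^2)$. Its unit eigenvector has squared entries $\frac2{P+1}\sin^2\frac{\pi a}{P+1}\gtrsim P^{-3}$. For even $t$, all terms in the spectral expansion of $Q_1^t(a,a)$ are nonnegative, so $Q_1^t(a,a)\gtrsim P^{-3}$. For odd $t$, use $Q_1^t(a,a)\ge Q_1^{t-1}(a,a)/3$.

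(ii) Let $\varphi_t$ be the law of the free one-dimensional walk after $t$ steps. For an integer $0\le x\le t/3$, choose $n_0\in\{\lfloor t/3\rfloor,\lfloor t/3\rfloor+1\}$ so that $n_{\pm1}=(t-n_0\pm x)/2$ are integers. Write $n_e/t=(1+\varepsilon_e)/3$. Then $\varepsilon_{\pm1}=\pm\frac{3x}{2t}+O(1/t)$ and $\varepsilon_0=O(1/t)$.

These step counts occur with probability at least $(t+1)^{-3}\exp(-tD)$, where $D$ is the relative entropy of $(n_e/t)_e$ from the uniform law (Cover and Thomas, 2006, Theorem 11.1.4). Since $D\le\frac16\sum_e(\varepsilon_e^2+|\varepsilon_e|^3)$,

$$
\varphi_t(x)\gtrsim t^{-3}\exp\Big(-\frac{3x^2}{4t}\Big(1+\frac{Cx}t\Big)\Big).\tag{7}
$$

Next we account for the boundary. Given that $t+1$ steps sum to $x+1$, the first step has mean $(x+1)/(t+1)$. Hence, for $x\ge0$,

$$
\varphi_t(x)-\varphi_t(x+2)=\frac{3(x+1)}{t+1}\varphi_{t+1}(x+1)\ge\frac{x+1}{t+1}\varphi_t(x).
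$$

Iterating gives $\varphi_t(x+2j)\le\exp(-j(x+j)/(t+1))\varphi_t(x)$. Let $a\le b$ lie in $[P]$, and put $\bar a=P+1-a$ and $\bar b=P+1-b$. By reflection, the walks from $a$ to $b$ that touch $0$ have mass $\varphi_t(a+b)$. Those that touch $P+1$ have mass $\varphi_t(\bar a+\bar b)$. Therefore

$$
Q_1^t(a,b)\ge\varphi_t(b-a)\Big[1-\exp\Big(-\frac{ab}{t+1}\Big)-\exp\Big(-\frac{\bar a\bar b}{t+1}\Big)\Big].
$$

If $b-a\le P/2$, one of $ab$ and $\bar a\bar b$ is at least $P^2/16$, and the other is at least $1$. By the upper bound on $t$, the bracket is then at least $1/(4t+4)$, and (7) gives the claim.

If $b-a>P/2$, split both the displacement and the time into halves and multiply the two bounds. Rounding changes the exponent by $O(1)$. ∎

### A.3 Tour lengths

**Lemma 12.** *For every integer $k\ge2$, we have $T_k^\infty\le T_k\le\sqrt2\,T_k^\infty$ and $P-1\le T_k^\infty\le(\sqrt k+6)P$. If $k\le P$, then $T_k^\infty\ge(\sqrt k-2)P$.*

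*Proof.* The first claim compares the two norms, and two corners give $T_k^\infty\ge P-1$.

The last claim is trivial for $k<4$. For $4\le k\le P$, let $a=\lfloor\sqrt k\rfloor$ and take an $a\times a$ grid with spacing $\lfloor(P-1)/(a-1)\rfloor$. Every ordering of it has length at least

$$
(a^2-1)\Big(\frac{P-1}{a-1}-1\Big)\ge\sqrt k\,(P-1)-k\ge(\sqrt k-2)P.
$$

For the upper bound, rescale by $1/P$ so that $S$ lies in the unit square. Put $h=2/\sqrt k$, and enlarge the square concentrically to side $b=1+h/2$. Draw the lines $x_1-x_2\in\xi+h\mathbb Z$, where $\xi$ is uniform in $[0,h]$.

In the sup norm, their chords have expected total length $b^2/h$. Joining consecutive chords into a zigzag costs at most $2b$. Each point of $S$ is within distance $h/4$ of a chord, and the round trip to it has expected length $h/4$. So some choice of $\xi$ gives a route through $S$ of length at most $b^2/h+2b+kh/4\le\sqrt k+6$. ∎

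## B Proofs for Section 3

### B.1 Proof of Lemma 4

Consider two sign images that differ only at $s$, and use primes for the second one. By (4) and induction on $t$,

$$
\mathbb E\|h_t(p)-h_t'(p)\|^2\le\mathbb E\|y_t(p)-y_t'(p)\|^2\le4Q^t(p,s).\tag{8}
$$

Suppose that $\|p-s\|>\rho$. By (5), (8) and (6), a given diagonal entry of $\Sigma_t(p)$ differs between the two images with probability at most

$$
\sqrt{Q^t(p,s)}\le\exp(-3\rho^2/8L)=\exp(-6\Lambda).
$$

There are at most $n^2LP^2m\le n^2P^4m$ choices of pair, layer, position and channel. A union bound gives failure probability at most $\epsilon/2$. ∎

### B.2 Proof of Lemma 5

Divide $\theta$ into $L+1$ blocks, namely the pairs $(W_t,b_t)$ and the readout. Fix one block. The squared norm of the gradient in that block is the second moment of the derivative along an independent Gaussian copy of the block.

This derivative is obtained from $f^\Gamma$ by dropping the paths that do not use the block and substituting the copy in the other paths. The gates stay unchanged. We keep the notation $h_t^\gamma$ for the modified vectors.

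Suppose that $\gamma_t=\gamma_t'$ for some $t\ge1$, and condition on all variables below layer $t$. In each channel, $h_t^\gamma$ and $h_t^{\gamma'}$ are Gaussian linear forms multiplied by the same gate. By (3), the conditional mean of $\langle h_t^\gamma,h_t^{\gamma'}\rangle$ equals

- $1$, if both paths end at layer $t$;
- $\frac19\langle h_{t-1}^\gamma,h_{t-1}^{\gamma'}\rangle$, if both continue with the same step;
- $0$, otherwise.

By induction, distinct paths with the same top position are orthogonal in $L^2$, and $\mathbb E\|h_L^\gamma\|^2\le9^{-|\gamma|}$.

Finally, for fixed vectors $\xi_p$, both readouts satisfy

$$
\mathbb E\Big(\nu\sum_p\langle v_p,\xi_p\rangle\Big)^2\le P^{-2}\sum_p\|\xi_p\|^2.\tag{9}
$$

Apply (9) with $\xi_p$ the sum of $h_L^\gamma$ over the remaining paths of $\Gamma$ that start at $p$. Summing over the $L+1$ blocks proves the lemma. ∎

### B.3 Proof of Theorems 1(b) and 2(b)

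Let the data contain the cube on $S$, where $|S|\le k$. Let $\Gamma$ be the set of paths that come within distance $\rho$ of every pixel of $S$.

Work on the event of Lemma 4. A path outside $\Gamma$ stays farther than $\rho$ from some $s\in S$. Its contribution is therefore the same for $x_A$ and $x_{A\triangle\{s\}}$, for every $A$. Since the gates are locally constant,

$$
\sum_{A\subseteq S}(-1)^{|A|}f(x_A)=\sum_{A\subseteq S}(-1)^{|A|}f^\Gamma(x_A)
$$

on a neighborhood of $\theta$. Differentiate this identity and use the signs as a test vector for $K$. By Cauchy–Schwarz,

$$
\lambda_{\min}(K)\le\sum_{A\subseteq S}\|\nabla_\theta f^\Gamma(x_A)\|^2.\tag{10}
$$

For Theorem 1(b), choose $S$ with $T^\infty(S)=T_k^\infty$. A path in $\Gamma$ would give $T^\infty(S)\le L+2(k-1)\rho<L+8k\sqrt{L\Lambda}$, contrary to the hypothesis. So $\Gamma$ is empty and $K$ is singular.

For Theorem 2(b), choose $S$ with $T(S)=T_k$. Suppose that an $L$-step walk comes within $\rho$ of all pixels of $S$. There are at most $(L+1)^k$ ways to assign a visiting time to each pixel. Fix one assignment and list the pixels as $q_0,q_1,\dots$ in order of time.

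Project the steps between the visits to $q_{r-1}$ and $q_r$ onto the direction of $q_r-q_{r-1}$. The sum of all these projections is at least $T_k-2k\rho$, so (6) bounds its probability. Summing over the $L+1$ possible path lengths gives, for every $p$,

$$
\sum_{\gamma\in\Gamma:\ \gamma_L=p}9^{-|\gamma|}\le(L+1)^{k+1}\exp\Big(-\frac{3(T_k-2k\rho)_+^2}{4L}\Big).
$$

By (10), Lemma 5 and Markov's inequality, with probability at least $1-\epsilon$,

$$
\lambda_{\min}(K)\le\frac{2n}\epsilon(L+1)^{k+2}\exp\Big(-\frac{3(T_k-2k\rho)_+^2}{4L}\Big).
$$

Here $k\rho\le4\zeta P\sqrt k\lesssim\zeta T_k$. The logarithm of the prefactor is $O(k\Lambda)$, and $k\Lambda\le\zeta^2P^2/L\lesssim\zeta T_k^2/L$. This proves the claim. ∎

### B.4 Proof of Lemma 6

Start with $I=[n]$ and $S=\emptyset$. Let $i$ maximize $|z_i|$ over $I$. If all other $l\in I$ satisfy $|z_l|\le|z_i|/\Theta$, stop.

Otherwise take an $l$ that violates this, and a pixel $s$ with $\|x_l(s)-x_i(s)\|\ge\delta$. Project the values at $s$ of all images in $I$ onto the line through $x_i(s)$ and $x_l(s)$. Between these two points the projections leave a gap of length at least $\delta/n$. The gap splits $I$ into two parts, one containing $i$ and the other containing $l$. Replace $I$ by a part of size at most $|I|/2$, add $s$ to $S$, and repeat.

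The set $I$ stays nonempty, so there are at most $k$ rounds. Each round divides $\max_{l\in I}|z_l|$ by at most $\Theta$. The final index $i$ belongs to every retained part. It therefore differs from each discarded image by at least $\delta/n$ at the pixel where that image was discarded. If $S$ is empty at the end, add any pixel. ∎

### B.5 Proof of Lemma 7

We first define the event $\mathcal R$, which concerns only the forward pass.

**Lemma 13.** *Let $\eta\in(0,1]$, $m\ge(NL/\eta)^C$ and $\kappa=\eta/(1440NL)$. On an event $\mathcal R$ of probability at least $1-m^{-N}$, the following hold for all $t\in[L]$ and all sites $\iota,\iota_0$.*

(i) *$\|h_t(\iota)\|^2\ge\frac12$, $\ \|y_t(\iota)\|^2\le2L$, and $\big|\frac2m\operatorname{tr}\Sigma_t(\iota)-1\big|\le\frac1{8L}$.*

(ii) *$\|h_t(\iota)-h_t(\iota_0)\|^2\ge(1-\frac1{2L})\min\{\|y_t(\iota)-y_t(\iota_0)\|^2,(4L)^{-2}\}$.*

(iii) *Let $B=\{\iota:\|y_t(\iota)-y_t(\iota_0)\|\ge\eta\}$. For every $\alpha\in\mathbb R^B$, at least $\kappa m$ diagonal entries of $F_\alpha=\Sigma_t(\iota_0)-\sum_{\iota\in B}\alpha_\iota\Sigma_t(\iota)$ have absolute value at least $\frac12$.*

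*Proof.* Condition on the layers below $t$, assuming that the claims hold there. The channels of layer $t$ are then independent.

(i) By (3), $\|h_t(\iota)\|^2$ has mean $1+\|y_t(\iota)\|^2$. By Bernstein's inequality it lies within a factor $1\pm\frac1{4L}$ of its mean, except with probability $2\exp(-cm/L^2)$. Since $\|y_t(\iota)\|\le\max_{\iota'}\|h_{t-1}(\iota')\|$, iterating gives both norm bounds. The trace is binomial with parameter $\frac12$, and Hoeffding's inequality gives the same failure bound.

(ii) Let $r=\min\{\|y_t(\iota)-y_t(\iota_0)\|,\frac1{4L}\}$. Move $y_t(\iota)$ along the segment towards $y_t(\iota_0)$ until their distance is $r$. Since $\sigma$ is monotone, this can only decrease the left side. For the resulting preactivations $a,a'$ of one channel, symmetry and (5) give

$$
2\,\mathbb E(\sigma(a)-\sigma(a'))^2\ge\mathbb E\big[(a-a')^2\mathbf 1\{aa'>0\}\big]\ge r^2-\tfrac12\mathbb E|a-a'|^3\ge r^2(1-r).
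$$

The variable $(\sigma(a)-\sigma(a'))^2$ has subexponential norm $O(r^2)$. Bernstein's inequality gives (ii), except with probability $2\exp(-cm/L^2)$.

(iii) Fix $\alpha$ and one channel $(w,b)$. Put $y_0=y_t(\iota_0)$ and $r=\eta/(6N\sqrt L)$. Since $\|y_0\|^2\le2L$, we have $|\langle w,y_0\rangle|\le1$ with probability at least $1/(3\sqrt L)$. The probability that $|\langle w,y_t(\iota)-y_0\rangle|\le r$ for some $\iota\in B$ is at most $Nr/\eta=1/(6\sqrt L)$.

Fix a $w$ in the first event and outside the second. Let $b$ range over the interval of radius $r$ around $-\langle w,y_0\rangle$. The gates of the sites in $B$ are constant on this interval, while the gate of $\iota_0$ switches at its midpoint. On one half of the interval, the entry of $F_\alpha$ therefore has absolute value at least $\frac12$. That half lies in $[-2,2]$, so it has probability at least $r/20$.

Each entry is thus large with probability at least $2\kappa$. Apply Lemma 10 to the vectors of gate values, padded with zeros to dimension $R=3N^2$. This gives (iii) for all $\alpha$ at once, except with probability $m^{-3N^2}$.

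A union bound over layers and pairs of sites completes the proof. ∎

We record a consequence. Fix images $i,l$ and a shift $\tau\in\mathbb Z^2$, and put $D_t(p)=\|h_t(i,p)-h_t(l,p+\tau)\|^2$ for $p\in\Omega$. If $p+\tau\in\Omega$, then $\|y_t(i,p)-y_t(l,p+\tau)\|^2\ge(QD_{t-1})(p)$. If $p+\tau\notin\Omega$ and $t\ge1$, then $D_t(p)\ge\frac12$ by (i). So on $\mathcal R$,

$$
D_t\ge\big(1-\tfrac1{2L}\big)\min\{QD_{t-1},(4L)^{-2}\}.
$$

Suppose that $D_{t'}(s)\ge\vartheta^2$ for some $0<\vartheta\le\frac1{4L}$. Induction and $(1-\frac1{2L})^L\ge\frac12$ then give

$$
\|y_t(i,p)-y_t(l,p+\tau)\|^2\ge\tfrac12\vartheta^2Q^{t-t'}(p,s)\qquad(t>t',\ \ p,\,p+\tau\in\Omega).\tag{11}
$$

**The probability space.** Run the forward pass on the data with Gaussian parameters $(W,b)$. Let $H_t\subset\mathbb R^m$ be the span of the $N$ vectors $h_t(\iota)$, and let $\Pi_t$ be the orthogonal projection onto it. Take an independent copy $\widetilde W$ of $W$. For $1\le t<L$, replace $W_{t+1,e}$ by

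$$
W_{t+1,e}\Pi_t+\widetilde W_{t+1,e}(I-\Pi_t).
$$

Given the lower layers, the new matrices are again independent and standard Gaussian. So the new network has the correct law, and its forward pass on the data is unchanged. We work with this network from now on.

Put $\widetilde M_t=[\widetilde W_{t+1,e}^T]_e$ for $t<L$, and $\widetilde M_L=M_L$. The columns of $M_t-\widetilde M_t$ lie in $H_t$. Let $\mathcal G_t$ be generated by the original $(W,b)$ and by $\widetilde M_{t+1},\dots,\widetilde M_L$. Then $G_t$ is $\mathcal G_t$-measurable, and $\widetilde M_t$ is independent of $\mathcal G_t$.

**The identity.** Put $\xi=\widetilde M_tU$ and $M'=\widetilde M_t(I-UU^T)$. Condition on $\mathcal G_t$ and $M'$. Under this conditioning $\xi$ is standard Gaussian in $\mathbb R^m$, and the subspace

$$
V=\sum_\iota\Sigma_t(\iota)\big(H_t+\mathbb R\,M'G_t(\iota)\big)
$$

is fixed. Its dimension is at most $N(N+1)\le2N^2$. Moreover,

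$$
M_tG_t(\iota)\in\langle U,G_t(\iota)\rangle\,\xi+M'G_t(\iota)+H_t .
$$

By (2), every unit vector $u\perp V$ therefore satisfies the identity of Lemma 7, with

$$
\mu(\iota)=\sqrt{2/m}\,\langle u,\Sigma_t(\iota)\xi\rangle .
$$

On $\mathcal R$, chi-squared concentration gives $|\mu(\iota)|\le\sqrt{2/m}\,\|\Sigma_t(\iota)\xi\|\le1+1/L$ for all $\iota$, except with probability $N\exp(-cm/L^2)$.

**Pass mode.** Let $E=V^\perp\cap\operatorname{range}\Sigma_t(\iota_0)$. On $\mathcal R$ its dimension is at least $(1-\frac1{4L})m/2$. Let $u$ be the normalized projection of $\xi$ onto $E$. Then $\mu(\iota_0)$ is nonnegative, and $\frac m2\mu(\iota_0)^2$ is chi-squared with $\dim E$ degrees of freedom. Hence $\mu(\iota_0)\ge1-\frac1{2L}$, except with probability $\exp(-cm/L^2)$.

**Cut mode.** Let $B$ be as in Lemma 13(iii). Let $u$ be the normalized component of $\Sigma_t(\iota_0)\xi$ orthogonal to $V+\operatorname{span}\{\Sigma_t(\iota)\xi:\iota\in B\}$. Then $\mu$ vanishes on $B$, and

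$$
\mu(\iota_0)=\sqrt{2/m}\,\inf_{\alpha\in\mathbb R^B,\ w\in V}\|F_\alpha\xi-w\|.
$$

Fix $(\alpha,w)$. In each coordinate where the entry of $F_\alpha$ has absolute value at least $\frac12$, the entry of $F_\alpha\xi-w$ has absolute value at least $\frac14$ with probability at least $\frac12$. On $\mathcal R$, the expected number of such large entries is therefore at least $\kappa m/2$.

Coordinate $j$ of $F_\alpha\xi-w$ is a linear form in a vector $Z_j$ of dimension at most $3N^2$, with coefficients that do not depend on $j$. This vector consists of the numbers $\Sigma_t(\iota)_{jj}\xi_j$ and the $j$th coordinates of a basis of $V$. The $Z_j$ are conditionally independent.

By Lemma 10, except with probability $m^{-3N^2}$, every $(\alpha,w)$ has at least $\kappa m/4$ large entries. Hence $\mu(\iota_0)^2\ge\kappa/32$, as required.

In either mode, if the vector to be normalized vanishes, let $u$ be a fixed unit vector. The failure probabilities above sum to at most $m^{-N}$. ∎

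### B.6 Proof of Lemma 8

Take $\eta=(\delta/(nP))^C$. Condition (1) then implies the width hypothesis of Lemma 7. Apply (11) with $\tau=0$, $t'=0$ and $\vartheta=\delta/(4nL)$, together with Lemma 11(i). On $\mathcal R$ this gives

$$
\|x_l(s)-x_i(s)\|\ge\delta/n\quad\Longrightarrow\quad\|y_t(l,s)-y_t(i,s)\|\ge\eta\ \text{ for all }t\in[L].\tag{12}
$$

We may assume that the minimum in the lemma is positive. Fix an index $i$ and a set $S$ with $1\le|S|\le k'$. For the pooled readout, require that $S$ contain the corners $(1,1)$ and $(P,P)$. Fix an optimal schedule for $S$, and put $t_r=L-\Delta_1-\dots-\Delta_r\ge1$.

Run the walk $\gamma_L=q_0,\gamma_{L-1},\dots$ down the layers. Let $\omega_t(q)$ be the probability that $\gamma_t=q$, that the walk has not left $\Omega$, and that $\gamma_{t_r}=q_r$ whenever $t_r\ge t$. Thus $\omega_{t_J}(q_J)=\omega(S)$.

We construct a unit vector $u_{t,q}$ for each $(t,q)$ with $t\ge t_J$ and $\omega_t(q)>0$, in decreasing order of $t$. Apply Lemma 7 at the site $(i,q)$, in cut mode if $t\in\{t_0,\dots,t_J\}$ and in pass mode otherwise. At $t=L$, use $U=\mathbf 1_{q_0}$ for the dense readout and $U=1$ for the pooled readout. For $t<L$, use

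$$
U=\big(\sqrt{\pi_e}\,u_{t+1,q-e}\big)_e,\qquad\pi_e=\frac{\omega_{t+1}(q-e)}{9\,\omega_t(q)},
$$

with a zero block when $\pi_e=0$. The $\pi_e$ sum to one, so $U$ is a $\mathcal G_t$-measurable unit vector.

Over all choices of $(i,S)$, this uses Lemma 7 at most $nP^{2k'+4}\le m^{n+1}$ times. Since $N\ge4n$, the event $\mathcal R$ and all these applications succeed with probability at least $1-1/m\ge1-\epsilon$. Assume that they do.

Let $\mu_{t,q}$ be the multipliers, extended by zero to positions outside $\Omega$. For $\tau\in\mathbb Z^2$ put

$$
\psi_{t,q}(l,\tau)=\frac{\langle u_{t,q},g_t(l,q+\tau)\rangle}{\nu\sqrt{\omega_t(q)}}.
$$

For $t<L$, Lemma 7 gives the exact recursion

$$
\psi_{t,q}(l,\tau)=\mu_{t,q}(l,q+\tau)\sum_e\pi_e\,\psi_{t+1,q-e}(l,\tau).
$$

At the top layer, $\psi_{L,q_0}(l,\tau)$ equals $\mu_{L,q_0}(l,q_0+\tau)$, with an extra factor $\mathbf 1\{\tau=0\}$ for the dense readout. Apart from that factor, $\psi_{t_J,q_J}(l,\tau)$ is therefore a convex combination of the products

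$$
\prod_{t=t_J}^L\mu_{t,\gamma_t}(l,\gamma_t+\tau)
$$

over walks $\gamma$ that keep the schedule.

It follows that $\psi_{t_J,q_J}(l,\tau)=0$ for $\tau\ne0$. For the dense readout this comes from the extra factor. For the pooled readout, every such walk visits both corners, and $\tau$ shifts at least one of them out of $\Omega$.

Write $\psi_l=\psi_{t_J,q_J}(l,0)$. By (2),

$$
\big\langle u_{t_J,q_J},\nabla_{b_{t_J}}f(x_l)\big\rangle=\nu\sqrt{\omega(S)}\;\psi_l .\tag{13}
$$

The product formula gives $|\psi_l|\le3$ for all $l$, and $\psi_i\ge\frac12\beta^{k'}$. By (12), it also gives $\psi_l=0$ whenever $x_l$ and $x_i$ differ by at least $\delta/n$ at some pixel of $S$.

Now let $z$ be any unit vector. Choose $(i,S)$ by Lemma 6 with $\Theta=12n\beta^{-k'}$, and add the two corners to $S$ for the pooled readout. Then

$$
\Big|\sum_lz_l\psi_l\Big|\ge|z_i|\Big(\frac{\beta^{k'}}2-\frac{3n}\Theta\Big)\ge\frac{\beta^{k'}\Theta^{-k}}{4\sqrt n}.
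$$

By (13),

$$
z^TKz\ge\frac{\nu^2\,\omega(S)\,\beta^{2k'}\Theta^{-2k}}{16n}.
$$

Since $\beta\ge(\delta/(nP))^C$, the lemma follows. ∎

### B.7 Proof of Theorems 1(a) and 2(a)

For Theorem 1(a), let $|S|\le k'$. Take an ordering of $S$ that is optimal in the sup norm, and put $\Delta_r=\|q_r-q_{r-1}\|_\infty$. These durations sum to at most $T_{k'}^\infty\le L-1$, so $\omega(S)>0$. Lemma 8 gives the claim.

For Theorem 2(a), a singleton has $\omega(S)=1$. If $2\le|S|\le k'$, take an optimal Euclidean ordering, with distances $d_r\ge1$ between consecutive pixels. Put $\Delta_r=\lfloor(L-1)d_r/T(S)\rfloor$. Since $T(S)\le T_{k'}\lesssim\zeta L$,

$$
\frac{d_r}{\Delta_r}\le\frac{T(S)}{L-1-T(S)}\le(1+C\zeta)\frac{T_{k'}}L\lesssim\zeta .
$$

Also $\Delta_r\le L\le\zeta^2P^2/\log P$. So Lemma 11(ii) applies to each leg of the tour, and

$$
\omega(S)\ge P^{-Ck}\exp\Big(-(1+C\zeta)\frac{3T_{k'}^2}{4L}\Big).
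$$

By (1), $\log(nP/\delta)\le\Lambda$. The prefactors here and in Lemma 8 therefore change the exponent by $O(k^2\Lambda)$. Finally, $k^2\Lambda\le\zeta^2kP^2/L\lesssim\zeta T_{k'}^2/L$. ∎

## C Proof of Theorem 9

### C.1 The lower bound

Let $q=(\lceil P/2\rceil,\lceil P/2\rceil)$ and $\omega_*=\min_sQ^{L-1}(q,s)$. Every pixel is within sup-distance $\lfloor P/2\rfloor\le L-1$ of $q$, so $\omega_*\ge9^{-L}$. Every pixel is also within Euclidean distance $P/\sqrt2$ of $q$. Using the first fact when $L\le CP$, and Lemma 11(ii) otherwise, we obtain

$$
\omega_*\ge P^{-C}\exp\Big(-\Big(1+\frac{CP}L\Big)\frac{3P^2}{8L}\Big).\tag{14}
$$

Put $\eta=\delta\sqrt{\omega_*}/(20L)$. By (14), the assumption on $m$ implies the width hypothesis of Lemma 7.

We claim that on $\mathcal R$, for every $i$, each site $(l,q+\tau)\ne(i,q)$ satisfies $\|y_L(l,q+\tau)-y_L(i,q)\|\ge\eta$. There are two cases.

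- If $\tau=0$, take a pixel $s$ at which $x_i$ and $x_l$ differ by at least $\delta$. Apply (11) with $t'=0$ and $\vartheta=\delta/(4L)$, and use $Q^L(q,s)\ge\omega_*/9$.
- If $\tau\ne0$, take a corner $s$ with $s+\tau\notin\Omega$. Then $D_1(s)\ge\frac12$, and (11) applies with $t'=1$ and $\vartheta=1/(4L)$.

For each $i$, apply Lemma 7 in cut mode at layer $L$ and site $(i,q)$. Use $U=\mathbf 1_q$ for the dense readout and $U=1$ for the pooled readout. With probability at least $1-\epsilon$, this gives unit vectors $u_1,\dots,u_n$ such that

$$
\langle u_i,\nabla_{b_L}f(x_l)\rangle=0\quad(l\ne i),\qquad\langle u_i,\nabla_{b_L}f(x_i)\rangle\ge\nu\beta .
$$

Hence $z^TKz\ge\nu^2\beta^2\|z\|_\infty^2$ for all $z$, and

$$
\lambda_{\min}(K)\ge\nu^2\beta^2/n\ge(\delta/(nP))^C\sqrt{\omega_*}.
$$

Together with (14), this proves (a). ∎

### C.2 The upper bound

Let $S$ consist of two opposite corners, and put $F=\sum_{A\subseteq S}(-1)^{|A|}f(x_A)$. Then $\lambda_{\min}(K)\le\|\nabla_\theta F\|^2/4$. A dot denotes the derivative along an independent standard Gaussian direction $\dot\theta$.

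In one channel, $\dot a=\langle\dot w,y\rangle+\dot b+\langle w,\dot y\rangle$. Given the lower layers, this is Gaussian with variance $1+\|y\|^2+\|\dot y\|^2$, and it does not involve $b$. By (3) and induction, $\mathbb E\|h_t(p)\|^2\le t+1$ and $\mathbb E\|\dot h_t(p)\|^2\le(t+1)^2$.

Let $\mathcal A_t$ be the event that these conditional variances are at most $Y=(P/\epsilon)^C$ in layers $1,\dots,t$, at all positions and for all four images. It depends only on the layers below $t$. By Markov's inequality, $\mathbb P(\mathcal A_L)\ge1-\epsilon/8$.

Consider two of the images that differ only at the corner $s$. Put

$$
E_t(p)=\mathbb E\big[\mathbf 1_{\mathcal A_t}\|\dot h_t(p)-\dot h_t'(p)\|^2\big],\qquad E_0=0.
$$

If $\chi,\chi'$ are the gate values of the two images in one channel, then

$$
(\chi\dot a-\chi'\dot a')^2\le\chi(\dot a-\dot a')^2+\mathbf 1\{\chi\ne\chi'\}(\dot a^2+\dot a'^2).
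$$

By (3), twice the conditional mean of the first term is $\|y-y'\|^2+\|\dot y-\dot y'\|^2$. By (5) and Cauchy–Schwarz, the conditional mean of the second term is at most $CY\|y-y'\|$ on $\mathcal A_t$. With (8), this gives

$$
E_t\le QE_{t-1}+CY\sqrt{Q^t(\cdot,s)} .
$$

Jensen's inequality gives $Q\sqrt\phi\le\sqrt{Q\phi}$ for $\phi\ge0$. By induction, $E_L(p)\le CYL\sqrt{Q^L(p,s)}$.

Every $p$ is at distance at least $(P-1)/\sqrt2$ from some $s\in S$. For that corner, (6) and $L>P/2$ give

$$
\sqrt{Q^L(p,s)}\lesssim\exp(-3P^2/16L).
$$

At each position $p$, group the four terms of the alternating sum into two pairs that differ only at this corner. Apply (9) to $v$ and to $\dot v$. Together with (8), this yields

$$
\mathbb E[\mathbf 1_{\mathcal A_L}\dot F^2]\lesssim YL\exp(-3P^2/16L).
$$

By Markov's inequality, $\dot F^2$ exceeds $(P/\epsilon)^C\exp(-3P^2/16L)$ with probability at most $\epsilon/4$. Given $\theta$, the variable $\dot F$ is centered Gaussian with variance $\|\nabla_\theta F\|^2$. So $\dot F^2\ge\|\nabla_\theta F\|^2$ with conditional probability greater than $1/4$. Hence $\|\nabla_\theta F\|^2$ exceeds the same bound with probability at most $\epsilon$, which proves (b). ∎
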